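\documentclass{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{On the probability that a given eigenvalue of a random circulant Bernoulli matrix vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a divisor $d>1$ of $n$, let $P_q(d,n)$ be the probability that the eigenvalue of an $n\times n$ circulant Bernoulli($q$) matrix at a primitive $d$th root of unity is zero. An asymptotic formula for $\log P_q(d,n)$ is proved as $q(1-q)n/d\to\infty$, uniformly in $d$. For fixed $q$, the probability is exponentially small in $d$, not just in $\varphi(d)$, and the best rate valid for all $d$ tends to $e^{-\gamma}/2$ as $n/d\to\infty$, where $\gamma$ is Euler's constant. It is also shown that at most $1.73^n$ subsets of the $n$th roots of unity have sum zero, and that more than $1.51^n$ do when $n$ is a large primorial.
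\end{abstract}

\section{Introduction}

Among structured random matrices, circulant matrices stand out because their singularity is a purely arithmetic event. If the first row is $(c_0,\dots,c_{n-1})$, the eigenvalues are the values of $f(x)=\sum_j c_jx^j$ at the $n$th roots of unity. For integer $c_j$, the eigenvalues at the primitive $d$th roots vanish together, and they do so exactly when the cyclotomic polynomial $\Phi_d$ divides $f$. Let the $c_j$ be independent, equal to $1$ with probability $q\in(0,1)$ and to $0$ otherwise. Following Miller \cite{miller}, we write $P_q(d,n)$ for the probability that $\Phi_d\mid f$, where $d\mid n$. For $d>1$ this probability is unchanged if the entries $0$ are replaced by $-1$. Throughout, we put
\[
t=\frac nd,\qquad v=q(1-q)\,t .
\]

We first recall what is known. Meckes \cite{meckes} bounded the singularity probability for $q=\frac12$. Miller \cite{miller} proved that, for fixed $q$, it is asymptotic to $P_q(p(n),n)$, where $p(n)$ is the least prime factor of $n$. He computed $P_q(d,n)$ for prime powers $d$, and for general $d>1$ he showed that
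\begin{equation}\label{eq:miller}
P_q(d,n)\le M(q,t)^{\varphi(d)},
\end{equation}
where $M(q,t)$ is the largest atom of the binomial distribution with parameters $t$ and $q$. For $q=\frac12$, inequalities of Hal\'asz type \cite{halasz,fjz} give the bound $(C\varphi(d)/n)^{\varphi(d)/2}$. Both estimates use only linear independence. When $t$ is bounded and $\varphi(d)/d\to0$, both are of the form $e^{-o(d)}$.

The case $d=n$, $q=\frac12$ is a counting problem: $N(n)=2^nP_{1/2}(n,n)$ is the number of subsets of the $n$th roots of unity with sum zero. Lam and Leung \cite{ll} found the possible lengths of vanishing sums, and Sivek \cite{sivek} found the possible sizes of vanishing subsets. The values of $N(n)$ are tabulated in \cite{oeis}. The estimates above give only $N(n)\le 2^{n-o(n)}$ in general, and we know of no earlier bound $N(n)\le(2-c)^n$.

This paper asks how small $P_q(d,n)$ really is when $d$ has many prime factors, and in particular whether $\varphi(d)$ is the right scale for the exponent in \eqref{eq:miller}. It turns out not to be. For $m\ge1$ and $s>0$, let
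\[
\alpha(m)=\frac{\varphi(m)}m,\qquad
\beta(m)=\sum_{p\mid m}\frac{\log p}{p-1},\qquad
F_s(m)=\frac{\alpha(m)}2\bigl(\log s+\beta(m)\bigr).
\]

\begin{thm}\label{thm:formula}
There is an absolute constant $v_0$ such that, whenever $q\in(0,1)$, $1<d\mid n$ and $v\ge v_0$,
\[
\log P_q(d,n)=-\left(1+O\!\left(\frac{\sqrt{\log\log v}}{\log v}\right)\right)d\,\min_{m\mid d}F_{2\pi v}(m).
\]
The implied constant is absolute.
\end{thm}

For $m>1$, the local central limit theorem predicts the value $e^{-mF_{2\pi v}(m)}$ for $P_q(m,tm)$. The $d$th roots of unity split into $d/m$ rotated copies of the $m$th roots, and a sum vanishes if it vanishes on each copy. Theorem \ref{thm:formula} says that, on the logarithmic scale, nothing does better than the best such splitting. There is no restriction on the size of $d$ relative to $v$, and the minimum need not be at $m=d$. For instance, it is at $m=1$ if $d$ is a prime larger than $2\pi v$.

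The term $\beta(m)$ has no counterpart in \eqref{eq:miller}, and it grows just fast enough to make up for the decay of $\alpha(m)$. Write $z\#$ for the product of the primes up to $z$. Mertens' theorems give $F_s(z\#)\to e^{-\gamma}/2$ for every fixed $s$. To state the consequences, define
\[
h_{q,t}(d)=-\frac1d\log P_q(d,td)\quad(d>1),\qquad h_{q,t}(1)=-\log M(q,t).
\]

\begin{thm}\label{thm:euler}
Let $q\in(0,1)$, let $t$ be a positive integer, and let $\kappa(q,t)$ be the largest number such that $P_q(d,td)\le e^{-\kappa(q,t)d}$ for all $d>1$. Then $\kappa(q,t)=\lim_{z\to\infty}h_{q,t}(z\#)$, and
\[
\max\left\{\frac{e^{-\gamma}}2-\frac1{6v},\ \frac{\min(v,1)}9\right\}\le\kappa(q,t)\le\frac{e^{-\gamma}}2 .
\]
The last inequality is strict if $v<e^{\gamma}/(2\pi)=0.283\ldots$, and in particular if $t=1$.
\end{thm}

For bounded $t$ we have no closed formula for the rate. However, it is determined to any given accuracy by the small prime factors of $d$. This is false for $\alpha(d)$, which can be made arbitrarily small by large primes alone.

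\begin{thm}\label{thm:local}
Let $d>1$ and $z\ge2$, and let $d_z$ be the product of the primes $p\le z$ dividing $d$. For all $q$ and $t$,
\[
0\le h_{q,t}(d_z)-h_{q,t}(d)\le\frac{Ct}{(\log z)^{1/5}},
\]
where $C$ is an absolute constant.
\end{thm}

Thus, for fixed $q$ and $\epsilon>0$, the three theorems give $\log P_q(d,n)$ within a factor $1+\epsilon$ for all $1<d\mid n$. Large $t$ is covered by Theorem \ref{thm:formula}, and the other cases reduce to finitely many numbers $h_{q,t}(d_z)$. For the counting problem we obtain the following.

\begin{cor}\label{cor:subsets}
Let $\lambda=\sup_{n\ge2}N(n)^{1/n}$. Then $N(n)^{1/n}\to\lambda$ along the primorials, and
\[
1.51<2\exp\left(-\frac{e^{-\gamma}}2\right)<\lambda<1.73 .
\]
For all $n\ge2$, the $n$th roots of unity have at least $1.15^n$ distinct subset sums, and
$2^{n/p(n)}\le N(n)\le \exp\bigl(Cn/\sqrt{p(n)}\bigr)$ with an absolute constant $C$.
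\end{cor}

We do not determine $\lambda$ exactly, and we leave open whether $\kappa(q,t)$ equals $e^{-\gamma}/2$ once $v$ is large enough.

Section \ref{sec:prelim} fixes notation and collects some elementary facts. Section \ref{sec:bounds} bounds $P_q(d,n)$ by means of a basis of regular polygons for the lattice of vanishing sums. The Gram--Schmidt lengths of this basis are distributed like products of independent random variables, and the resulting averages are estimated in Section \ref{sec:sums}. Section \ref{sec:main} contains the proofs of the results above.

\section{Preliminaries}\label{sec:prelim}

The letters $p$ and $\ell$ denote primes. The positive constants $c$, $C$ and those implied by $O(\cdot)$ are absolute unless stated otherwise. The harmonic numbers $H_j=1+\frac12+\dots+\frac1j$ satisfy $H_{j-1}<\log j+\gamma<H_j$. We use the following estimates from prime number theory \cite{rs}:
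\begin{gather}
\sum_{\ell\le z}\frac{\log\ell}{\ell}=\log z+O(1),\qquad
\sum_{\ell\le z}\frac1\ell=\log\log z+O(1)\qquad(z\ge\tfrac32),\label{eq:m1}\\
\alpha(z\#)=\frac{e^{-\gamma}}{\log z}\left(1+O\Bigl(\frac1{\log^2z}\Bigr)\right),\quad
\beta(z\#)=\log z-\gamma+o(1)\quad(z\to\infty),\label{eq:m2}\\
\sum_{\ell\le z}\frac{\log\ell}\ell>\log z-1.333-\frac1{2\log z}\qquad(z>1).\label{eq:m3}
\end{gather}
The last one is contained in \cite[Theorem 6]{rs}. We also note that
\begin{equation}\label{eq:Fpos}
F_s(m)\ge c\qquad\text{for all } m\ge1 \text{ and } s\ge e.
\end{equation}
Indeed, put $\log y=1+\beta(m)$. Then $\sum_{p\mid m,\,p>y}\frac1{p-1}\le\beta(m)/\log y\le1$, so $\alpha(m)\ge e^{-1}\alpha(y\#)\ge c/\log y$.

Let $\mu_d$ be the group of $d$th roots of unity and $\zeta_d=e^{2\pi i/d}$. We index the coordinates of $\R^d$ by $\mu_d$. The \emph{lattice of vanishing sums}
\[
L_d=\Bigl\{x\in\Z^d:\sum_{\omega\in\mu_d}x_\omega\,\omega=0\Bigr\}
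\]
has rank $d-\varphi(d)$. It is primitive, that is, $\Z^d/L_d$ is torsion-free.

Let $X\in\Z^d$ have independent binomial coordinates with parameters $t$ and $q$. Each has variance $v$. Put $Y_d=\sum_\omega X_\omega\omega$. Reducing $f$ modulo $x^d-1$, as in \cite{miller}, shows that
\[
P_q(d,td)=\PP[Y_d=0]=\PP[X\in L_d].
\]
From now on we write $h$ for $h_{q,t}$. The reduction to squarefree $d$ in the next lemma is well known.

\begin{lem}\label{lem:mono}
For every $d\ge1$ we have $\max_y\PP[Y_d=y]=e^{-dh(d)}$. If $m\mid d$ then $h(d)\le h(m)$, with equality if $m$ and $d$ have the same prime factors.
\end{lem}

\begin{proof}
Let $Q(d)=\max_y\PP[Y_d=y]$. If $m\mid d$, then $Y_d=\sum_{0\le i<d/m}\zeta_d^iY_m^{(i)}$ with independent copies $Y_m^{(i)}$ of $Y_m$. Hence $Q(d)\ge Q(m)^{d/m}$. If $m$ and $d$ have the same prime factors, these $\zeta_d^i$ are linearly independent over $\Q(\zeta_m)$. In that case $Q(d)=Q(m)^{d/m}$ and $\PP[Y_d=0]=\PP[Y_m=0]^{d/m}$.

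It remains to prove $Q(d)=\PP[Y_d=0]$ for squarefree $d>1$. Write $d=mp$ and $Y_d=\sum_{0\le i<p}\zeta_p^iY_m^{(i)}$, again with independent copies. Every linear relation between the $\zeta_p^i$ over $\Q(\zeta_m)$ is a multiple of $\sum_i\zeta_p^i=0$. So for $y=\sum_i\zeta_p^iy_i$ with $y_i\in\Z[\zeta_m]$, H\"older's inequality gives
\[
\PP[Y_d=y]=\sum_{a\in\Z[\zeta_m]}\prod_{i}\PP[Y_m=y_i+a]\le\sum_a\PP[Y_m=a]^p=\PP[Y_d=0].\qedhere
\]
\end{proof}

For a lattice $\Gamma$ and $s,x>0$, let
\[
\rho_s(\Gamma)=\sum_{y\in\Gamma}e^{-\pi|y|^2/s},\qquad\vartheta(x)=\sum_{j\in\Z}e^{-\pi xj^2}.
\]
By Poisson summation, $\vartheta(x)=x^{-1/2}\vartheta(1/x)$ and $\sum_je^{-\pi x(j+a)^2}\le\vartheta(x)$ for all real $a$. The first part of the next lemma is standard in the theory of lattice Gaussians; compare \cite{gpv}.

\begin{lem}\label{lem:theta}
\begin{enumerate}
\item If a basis $(b_i)$ of $\Gamma$ has Gram--Schmidt vectors $(\tilde b_i)$, then $\rho_s(\Gamma)\le\prod_i\vartheta(|\tilde b_i|^2/s)$.
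\item For all $x>0$ we have $\log\vartheta(x)\le0.19/x$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $|\sum_in_ib_i|^2=\sum_i|\tilde b_i|^2(n_i+a_i)^2$, where $a_i$ depends only on the $n_j$ with $j>i$. Summing over $n_1$, then over $n_2$, and so on, proves the first part.

For $x\le\frac12$,
\[
x\log\vartheta(x)=\frac x2\log\frac1x+x\log\vartheta(1/x)\le\frac1{2e}+\frac12\log\vartheta(2)<0.184+0.002 .
\]
For $x\ge\frac12$ we have $\vartheta(x)\le1+y$, where $y=2.02e^{-\pi x}\le0.42$. The derivative of $x\log(1+y)$ with respect to $x$ is at most $y-\pi xy/(1+y)<0$. Hence $x\log\vartheta(x)\le\frac12\log1.42<0.18$.
\end{proof}

\section{Bounds on $P_q(d,n)$ from a basis of polygons}\label{sec:bounds}

In this section and the next, $d=p_1\cdots p_r$ is squarefree, with $p_1<\dots<p_r$. Put $m_k=p_1\cdots p_k$, so that $m_0=1$, and
\[
\alpha_k=\alpha(m_k),\qquad\beta_k=\beta(m_k),\qquad w_k=\frac{\alpha_{k-1}}{p_k}=\alpha_{k-1}-\alpha_k .
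\]
Let $J_1,\dots,J_r$ be independent, with $J_i$ uniform on $\{2,\dots,p_i\}$, and define
\[
B_k=p_k\prod_{i<k}\Bigl(1-\frac1{J_i}\Bigr).
\]

That $L_d$ is generated by regular polygons is the theorem of R\'edei, de Bruijn and Schoenberg; see \cite{ll}. We need a metric form of it. The tensor product computation below is of the kind used by Lyubashevsky, Peikert and Regev \cite{lpr} for the ring $\Z[\zeta_d]$, which corresponds to our last layer.

\begin{prop}\label{prop:basis}
There is an ordered basis of $\Z^d$, divided into consecutive layers $1,\dots,r+1$, with the following properties.
\begin{enumerate}
\item For $0\le K\le r$, the first $K$ layers generate the lattice $L^{(K)}$ of all $x\in\Z^d$ such that $\sum x_\omega\omega$ vanishes over every coset of $\mu_{m_K}$. In particular $L^{(r)}=L_d$.
\item For $k\le r$, layer $k$ has $dw_k$ elements. The squared length of the Gram--Schmidt vector of a uniformly chosen one is distributed as $B_k$.
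\item The Gram--Schmidt vectors of layer $r+1$ have length at most $1$.
\end{enumerate}
\end{prop}

\begin{proof}
Identify $\Z^d$ with $\Z^{p_1}\otimes\dots\otimes\Z^{p_r}$, so that $e_{j_1}\otimes\dots\otimes e_{j_r}$ is the coordinate vector of $\prod_i\zeta_{p_i}^{j_i}$, where $1\le j_i\le p_i$. Let $\one$ denote an all-ones vector. For $k\le r$, layer $k$ consists of the regular $p_k$-gons
\[
e_{j_1}\otimes\dots\otimes e_{j_{k-1}}\otimes\one\otimes e_{j_{k+1}}\otimes\dots\otimes e_{j_r}
\qquad\text{with } j_1,\dots,j_{k-1}\ge2 .
\]
There are $\varphi(m_{k-1})d/m_k=dw_k$ of them. Layer $r+1$ consists of the vectors $e_{j_1}\otimes\dots\otimes e_{j_r}$ with all $j_i\ge2$. Each layer is listed in decreasing lexicographic order.

Applying $\Z^p=\Z\one\oplus\Z e_2\oplus\dots\oplus\Z e_p$ to one factor after another shows that these vectors form a basis of $\Z^d$. The first $K$ layers lie in $L^{(K)}$, and they have $d(1-\alpha_K)$ elements, which is the rank of $L^{(K)}$. Being part of a basis of $\Z^d$, they generate $L^{(K)}$.

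The vectors $\tilde e_j=e_j-\frac1j(e_1+\dots+e_j)$, $2\le j\le p$, form an orthogonal basis of $\one^\perp\subset\R^p$, and $|\tilde e_j|^2=1-\frac1j$. The projection of $e_j$ to $\one^\perp$ is $\tilde e_j$ plus a combination of the $\tilde e_{j'}$ with $j'>j$. By a dimension count, the orthogonal complement of the first $k-1$ layers is
\[
\one^\perp\otimes\dots\otimes\one^\perp\otimes\R^{p_k}\otimes\dots\otimes\R^{p_r}.
\]
The projections of layer $k$ to this space are therefore related by a unitriangular matrix to the pairwise orthogonal vectors
\[
\tilde e_{j_1}\otimes\dots\otimes\tilde e_{j_{k-1}}\otimes\one\otimes e_{j_{k+1}}\otimes\dots\otimes e_{j_r}.
\]
These are thus the Gram--Schmidt vectors, and their squared lengths are $p_k\prod_{i<k}(1-1/j_i)$. For layer $r+1$ the same argument gives $\prod_{i\le r}(1-1/j_i)\le1$.
\end{proof}

Since $\prod_{j=2}^p(1-1/j)=1/p$, we have $\EE\log B_k=\log p_k-\beta_{k-1}$. Also $\alpha_k\beta_k-\alpha_{k-1}\beta_{k-1}=w_k(\log p_k-\beta_{k-1})$. Summing over $k$ gives
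\begin{gather}
\log\det L_d=\tfrac12\varphi(d)\beta(d),\label{eq:det}\\
\tfrac12\log s-\tfrac12\sum_{k\le K}w_k\,\EE\log(s/B_k)=F_s(m_K)\qquad(0\le K\le r).\label{eq:tele}
\end{gather}
The quantity that controls our upper bounds is
\[
E_s(d)=\tfrac12\log s-\sum_{k\le r}w_k\,\EE\log\vartheta(B_k/s).
\]
By Lemma \ref{lem:theta} and Proposition \ref{prop:basis},
\begin{equation}\label{eq:rho}
s^{-d/2}\rho_s(L_d)\le e^{-dE_s(d)}.
\end{equation}

Let $W=L_d^\perp\subset\R^d$. Because $L_d$ is primitive, its annihilator in $(\R/\Z)^d$ is the torus $T=W/(W\cap\Z^d)$, and $\det(W\cap\Z^d)=\det L_d$. With $d\theta$ the Haar probability measure on $T$, Fourier inversion reads
\begin{equation}\label{eq:fourier}
\PP[X\in L_d]=\int_T\prod_{\omega\in\mu_d}\psi(\theta_\omega)\,d\theta,
\qquad\psi(u)=(1-q+qe^{2\pi iu})^t .
\end{equation}
Note that $|\psi(u)|=(1-4q(1-q)\sin^2\pi u)^{t/2}$.

\begin{prop}\label{prop:upper}
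If $d>1$ is squarefree and $s\ge8v/\pi$, then $h(d)\ge\frac{8v}{\pi s}E_s(d)$.
\end{prop}

\begin{proof}
Let $\|u\|$ be the distance from $u$ to $\Z$. As in \cite{halasz}, we start from $|\psi(u)|\le e^{-2v\sin^2\pi u}\le e^{-8v\|u\|^2}$. Thus $|\psi|\le g^\tau$, where $\tau=8v/(\pi s)\le1$ and
\[
g(u)=\sum_{j\in\Z}e^{-\pi s(u+j)^2}=s^{-1/2}\sum_{x\in\Z}e^{-\pi x^2/s}e^{2\pi ixu}.
\]
By \eqref{eq:fourier} and Jensen's inequality,
\[
\PP[X\in L_d]\le\Bigl(\int_T\prod_\omega g(\theta_\omega)\,d\theta\Bigr)^{\tau}=\bigl(s^{-d/2}\rho_s(L_d)\bigr)^\tau .
\]
Now apply \eqref{eq:rho}.
\end{proof}

We need two bounds in the other direction. The first is uniform in all parameters. The second has the exact Gaussian constant, which is needed for the strict inequality in Theorem \ref{thm:euler}.

\begin{prop}\label{prop:lower}
\begin{enumerate}
\item For every squarefree $d\ge1$ we have $h(d)\le F_s(d)$ with $s=2\pi e(v+\frac1{12})$.
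\item Fix $q$, $t$ and $s>2\pi v$. Then $h(z\#)\le F_s(z\#)+o(\alpha(z\#))$ as $z\to\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
For the first part we use the usual comparison of discrete and differential entropy \cite{ct}. Let $\Pi$ be the orthogonal projection onto $W$. The variables $Y_d$ and $\Pi X$ determine each other. The lattice $\Pi\Z^d$ has determinant $1/\det L_d$, and it has a basis whose Gram--Schmidt vectors $\tilde b_i$ are those of layer $r+1$. The box $\sum_i[-\frac12,\frac12)\tilde b_i$ is a fundamental domain for this lattice.

Let $U$ be uniform on the box and independent of $X$. The differential entropy of $\Pi X+U$ in $W$ is $\mathrm{Ent}(Y_d)-\log\det L_d$, where $\mathrm{Ent}$ is Shannon entropy. Since $|\tilde b_i|\le1$, the covariance of $\Pi X+U$ is at most $v+\frac1{12}$ times the identity. Gaussians maximize entropy for a given covariance, so \eqref{eq:det} gives
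\[
\mathrm{Ent}(Y_d)\le\tfrac12\varphi(d)\log s+\log\det L_d=dF_s(d).
\]
Finally, $dh(d)\le\mathrm{Ent}(Y_d)$ by Lemma \ref{lem:mono}.

For the second part, let $d=z\#$. As $d$ is even, $\theta_{-\omega}=-\theta_\omega$ on $T$. So the integrand in \eqref{eq:fourier} equals $\prod_\omega|\psi(\theta_\omega)|$ and is nonnegative. We have $\log|\psi(u)|\sim-2\pi^2vu^2$ as $u\to0$. Hence there is $\delta\in(0,\frac12)$, independent of $z$, with $|\psi(u)|\ge e^{-\pi su^2}$ for $|u|\le\delta$. The set $W\cap[-\delta,\delta]^d$ injects into $T$, and therefore
\[
\PP[X\in L_d]\ge\frac1{\det L_d}\int_{W\cap[-\delta,\delta]^d}e^{-\pi s|y|^2}dy
=e^{-dF_s(d)}\,\PP\bigl[\max_\omega|Z_\omega|\le\delta\bigr].
\]
Here $dy$ is Lebesgue measure on $W$, and $Z$ is a centred Gaussian vector with covariance $\Pi/(2\pi s)$.

The space $W$ is invariant under rotation of $\mu_d$, so every $Z_\omega$ has variance $\alpha(d)/(2\pi s)$. \v{S}id\'ak's inequality \cite{sidak} states that $\PP[\max_\omega|Z_\omega|\le\delta]\ge\prod_\omega\PP[|Z_\omega|\le\delta]$ for every centred Gaussian vector. Thus, for large $z$,
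\[
h(d)\le F_s(d)-\log\bigl(1-2e^{-\pi s\delta^2/\alpha(d)}\bigr)=F_s(d)+o(\alpha(d)).\qedhere
\]
\end{proof}

\section{Estimation of averages of Gram--Schmidt lengths}\label{sec:sums}

We begin with the averages of $B_k$ and $B_k^{-1}$. The first of the resulting series converges because $\gamma>0$, and the second because $\gamma<1$. From $\sum_{j=2}^p(1-1/j)=p-H_p$ and $\sum_{j=2}^p(1-1/j)^{-1}=p-1+H_{p-1}$ we get
\begin{equation}\label{eq:moments}
w_k\,\EE B_k=\prod_{i<k}\Bigl(1-\frac{H_{p_i}}{p_i}\Bigr),\qquad
w_k\,\EE B_k^{-1}=\frac1{p_k^2}\prod_{i<k}\Bigl(1+\frac{H_{p_i-1}-1}{p_i}\Bigr).
\end{equation}

\begin{lem}\label{lem:plus}
For all $s>0$ and $z\ge3$,
\[
E_s(z\#)\ge F_s(z\#)-\frac{0.418}s,\qquad E_s(z\#/2)\ge F_s(z\#/2)-\frac{0.912}s .
\]
\end{lem}

\begin{proof}
The functional equation of $\vartheta$, identity \eqref{eq:tele} and Lemma \ref{lem:theta} give
\[
E_s(d)=F_s(d)-\sum_kw_k\,\EE\log\vartheta(s/B_k)\ge F_s(d)-\frac{0.19}s\sum_kw_k\,\EE B_k .
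\]
Let $a_p=\prod_{\ell<p}(1-H_\ell/\ell)$ and $S=\sum_pa_p$. The factor for $\ell=2$ is $\frac14$. So by \eqref{eq:moments}, the last sum is at most $S$ for $d=z\#$, and at most $4(S-1)$ for $d=z\#/2$. It suffices to prove $S\le2.2$.

Direct computation gives the following upper bounds.
\[
\begin{array}{c|cccccc}
p&2&3&5&7&11&13\\
a_p\le&1&0.25&0.0973&0.0529&0.0333&0.0242\\ \hline
p&17&19&23&29&31&37\\
a_p\le&0.0183&0.0146&0.0119&0.0100&0.0086&0.0075
\end{array}
\]
Hence $\sum_{p\le31}a_p<1.53$. Also $\sum_{\ell\le31}(\log\ell)/\ell<2.413$ and $1/(2\log37)<0.139$. For $p\ge37$, letting $z\uparrow p$ in \eqref{eq:m3} gives
\[
\sum_{37\le\ell<p}\frac{\log\ell}\ell\ge\log p-3.885 .
\]
Put $x_p=\sum_{37\le\ell<p}1/\ell$. Since $1-H_\ell/\ell\le e^{-(\log\ell+\gamma)/\ell}$,
\[
a_p\le0.0075\,e^{3.885}\,\frac{e^{-\gamma x_p}}p\le0.37\,e^{\gamma/37}\int_{x_p}^{x_p+1/p}e^{-\gamma x}dx .
\]
These intervals do not overlap, so $\sum_{p\ge37}a_p\le0.37e^{\gamma/37}/\gamma<0.66$. Thus $S<2.19$.
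\end{proof}

\begin{lem}\label{lem:minus}
For squarefree $d>1$ and $z\ge\frac32$,
\[
\sum_{k:\,p_k>z}w_k\,\EE B_k^{-1}\le\frac C{p_1}\Bigl(\frac{\log p_1}{\log z}\Bigr)^{1-\gamma}.
\]
\end{lem}

\begin{proof}
We have $0\le H_{\ell-1}-1\le\log\ell-(1-\gamma)$. So the second product in \eqref{eq:moments} only grows if it is extended to all primes in $[p_1,p_k)$. By \eqref{eq:m1},
\[
w_k\,\EE B_k^{-1}\le\frac1{p_k^2}\exp\Bigl(\sum_{p_1\le\ell<p_k}\frac{\log\ell-(1-\gamma)}\ell\Bigr)
\le\frac C{p_1p_k}\Bigl(\frac{\log p_1}{\log p_k}\Bigr)^{1-\gamma}.
\]
The sum of $1/p$ over each range $z^{2^i}<p\le z^{2^{i+1}}$ is $O(1)$. Summing over $i\ge0$ proves the claim.
\end{proof}

The next proposition is the main step towards Theorem \ref{thm:formula}. A layer with $B_k$ much smaller than $s$ contributes its Gaussian volume to $\rho_s(L_d)$, while a layer with $B_k$ much larger than $s$ contributes almost nothing. We show that the passage from one regime to the other costs little, however many primes take part in it.

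\begin{prop}\label{prop:asym}
If $s$ exceeds a suitable absolute constant, then for all squarefree $d>1$,
\[
E_s(d)\ge\Bigl(1-C\frac{\sqrt{\log\log s}}{\log s}\Bigr)\min_{m\mid d}F_s(m).
\]
\end{prop}

\begin{proof}
Write $\log(s/B_k)=u_k+\xi_k$, where $u_k=\log s+\beta_{k-1}-\log p_k$ and $\EE\xi_k=0$. Since $\log^2\frac j{j-1}\le\frac1{j(j-1)}$, the variance of $\log(1-1/J_i)$ is at most $\frac1{p_i-1}\le2\log\frac{p_i}{p_i-1}$. By independence,
\[
\EE\xi_k^2\le V_k:=2\log(1/\alpha_{k-1}).
\]
The means are almost decreasing: for $k'\ge k$, \eqref{eq:m1} gives
\[
u_{k'}-u_k=\sum_{k\le i<k'}\frac{\log p_i}{p_i-1}-\log\frac{p_{k'}}{p_k}\le C .
\]
Let $K\in\{0,\dots,r\}$ be maximal with $u_1,\dots,u_K\ge0$. Let $K_1\le K$ be maximal with $u_1,\dots,u_{K_1}\ge\frac12\log s$. Then
\begin{equation}\label{eq:u}
u_k\le C\quad(k>K),\qquad u_k\le\tfrac12\log s+C\quad(k>K_1).
\end{equation}
Put $a=\alpha_{K_1}$, so that $\sum_{k>K_1}w_k\le a$.

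Write $y^{\pm}=\max(\pm y,0)$. By the functional equation and Lemma \ref{lem:theta},
\[
\log\vartheta(e^{-y})=\tfrac12y^++\log\vartheta(e^{|y|})\le\tfrac12y^++e^{-|y|}\qquad(y\in\R).
\]
We apply this with $y=u_k+\xi_k$ to bound
\[
\epsilon_k:=\EE\log\vartheta(B_k/s)-\tfrac12u_k^+ .
\]
For every $k$ it gives $\epsilon_k\le1+\sqrt{V_k}$. For $k\le K_1$ we use $\EE y^+=u_k+\EE y^-$, the inequality $y^-\le\xi_k^2/u_k$, and Chebyshev's inequality for the event $|\xi_k|>u_k/2$. They give
\[
\epsilon_k\le\frac{V_k}{2u_k}+e^{-u_k/2}+\frac{4V_k}{u_k^2}\le\frac{C(1+V_k)}{\log s}.
\]
The interval $(\alpha_k,\alpha_{k-1}]$ has length $w_k$, and $V_k\le2\log(1/x)$ for $x$ in it. Therefore
\begin{align*}
\sum_kw_k\epsilon_k&\le\frac C{\log s}\int_0^1\Bigl(1+2\log\frac1x\Bigr)dx+\int_0^a\Bigl(1+\sqrt{2\log(1/x)}\Bigr)dx\\
&\le\frac C{\log s}+Ca\sqrt{1+\log(1/a)} .
\end{align*}
Let $F=F_s(m_K)$. By \eqref{eq:tele} and \eqref{eq:u},
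\begin{equation}\label{eq:almost}
E_s(d)=F-\frac12\sum_{k>K}w_ku_k^+-\sum_kw_k\epsilon_k\ge F-\frac C{\log s}-Ca\sqrt{1+\log(1/a)} .
\end{equation}

It remains to compare the error terms with $F$. By \eqref{eq:Fpos}, $F\ge c$. Using \eqref{eq:tele} and \eqref{eq:u} again, for large $s$,
\[
F=F_s(m_{K_1})-\frac12\sum_{K_1<k\le K}w_ku_k\ge\frac a2\log s-\frac a2\Bigl(\frac12\log s+C\Bigr)\ge\frac a5\log s .
\]
Hence $a'=\max(a,1/\log s)$ satisfies $a'\le CF/\log s$. The function $x\sqrt{1+\log(1/x)}$ is increasing on $(0,1]$. So both error terms in \eqref{eq:almost} are at most
\[
Ca'\sqrt{1+\log(1/a')}\le CF\,\frac{\sqrt{\log\log s}}{\log s}.
\]
Since $F\ge\min_{m\mid d}F_s(m)$, the proposition follows.
\end{proof}

\section{Main theorems}\label{sec:main}

Both $h(d)$ and $F_s(d)$ depend only on the set of prime factors of $d$, the former by Lemma \ref{lem:mono}. We may therefore assume that $d$ is squarefree.

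\begin{proof}[Proof of Theorem \ref{thm:formula}]
Suppose that $s/v$ lies between two positive absolute constants. Then $F_s(m)-F_{2\pi v}(m)=O(\alpha(m))$, while $F_{2\pi v}(m)\ge\frac12\alpha(m)\log v$. So, uniformly in $m$,
\[
F_s(m)=\bigl(1+O(1/\log v)\bigr)F_{2\pi v}(m).
\]
For $m\mid d$, Lemma \ref{lem:mono} and Proposition \ref{prop:lower} give $h(d)\le h(m)\le F_s(m)$ with $s=2\pi e(v+\frac1{12})$. This is the required upper bound on $h(d)$. With $s=8v/\pi$, Proposition \ref{prop:upper} gives $h(d)\ge E_s(d)$, and Proposition \ref{prop:asym} gives the required lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euler}]
By definition $\kappa(q,t)=\inf_{d>1}h(d)$. Every squarefree $d$ divides all large primorials, so $h(z\#)$ decreases to $\kappa(q,t)$ by Lemma \ref{lem:mono}. By \eqref{eq:m2}, $F_s(z\#)\to e^{-\gamma}/2$ for fixed $s$. The first part of Proposition \ref{prop:lower} now gives $\kappa(q,t)\le e^{-\gamma}/2$.

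Proposition \ref{prop:upper} and Lemma \ref{lem:plus} show that
\[
\kappa(q,t)\ge\frac{8v}{\pi s}\Bigl(\frac{e^{-\gamma}}2-\frac{0.418}s\Bigr)\qquad\text{for all } s\ge\frac{8v}\pi .
\]
Note that $0.418\,\pi/8<\frac16$ and $\frac12e^{-\gamma}-\frac16>\frac19$. The choice $s=8v/\pi$ gives $\kappa(q,t)\ge\frac12e^{-\gamma}-\frac1{6v}$, which exceeds $\frac19$ when $v\ge1$. When $v\le1$, the choice $s=8/\pi$ gives $\kappa(q,t)\ge v/9$.

Finally, let $v<e^\gamma/(2\pi)$, and fix $s$ with $2\pi v<s<e^\gamma$. By \eqref{eq:m2} we have $\alpha(z\#)\log z=e^{-\gamma}+o(\alpha(z\#))$. The second part of Proposition \ref{prop:lower}, together with \eqref{eq:m2}, gives
\[
\kappa(q,t)\le h(z\#)\le\frac{e^{-\gamma}}2+\frac{\alpha(z\#)}2\bigl(\log s-\gamma+o(1)\bigr).
\]
The right side is smaller than $e^{-\gamma}/2$ for large $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
The first inequality is part of Lemma \ref{lem:mono}. For the second we prove, for all $z\ge\frac32$, the stronger estimate
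\begin{equation}\label{eq:local}
h(d_z)-h(d)\le\frac{Ct}{\sqrt{p_1}}\Bigl(\frac{\log p_1}{\log z}\Bigr)^{(1-\gamma)/2}.
\end{equation}
This suffices, because $(1-\gamma)/2>\frac15$.

Write $d_z=m_K$. We may assume $K<r$. Let $\Pi'$ be the orthogonal projection onto the orthogonal complement of $L^{(K)}$. The value of $\Pi'X$ determines the sum $\sum X_\omega\omega$ over each of the $d/m_K$ cosets of $\mu_{m_K}$. These sums are independent rotated copies of $Y_{m_K}$. By Lemma \ref{lem:mono},
\[
\PP[\Pi'X=y]\le e^{-dh(d_z)}\qquad\text{for every } y .
\]

If $X\in L_d$, then $\Pi'X$ is a point of the lattice $\Gamma=\Pi'L_d$ with squared length at most $t^2d$. This lattice has a basis whose Gram--Schmidt vectors are those of layers $K+1,\dots,r$. Put $R=\sum_{k>K}w_k\,\EE B_k^{-1}$. By Lemma \ref{lem:theta}, for every $s>0$ the number of such points is at most
\[
e^{\pi t^2d/s}\rho_s(\Gamma)\le\exp\Bigl(d\Bigl(\frac{\pi t^2}s+0.19\,sR\Bigr)\Bigr).
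\]
For $s=4t/\sqrt R$ this is at most $e^{2td\sqrt R}$. The union bound gives $h(d)\ge h(d_z)-2t\sqrt R$, and \eqref{eq:local} follows from Lemma \ref{lem:minus}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:subsets}]
Take $q=\frac12$ and $t=1$, so that $N(n)^{1/n}=2e^{-h(n)}$ for $n\ge2$. Theorem \ref{thm:euler} gives the convergence along primorials and
\[
\lambda=2e^{-\kappa(1/2,1)}>2\exp(-e^{-\gamma}/2)=1.510\ldots
\]

For the upper bound, write $z\#=2m$, so that $\mu_{2m}$ is the disjoint union of $\mu_m$ and $-\mu_m$. A subset $A\subseteq\mu_{2m}$ defines $x\in\{-1,0,1\}^m$ by $x_\omega=1_A(\omega)-1_A(-\omega)$. The sum of $A$ is zero if and only if $x\in L_m$, and each $x$ comes from $2^{m-|x|^2}$ subsets. With $s=\pi/\log2$, it follows from \eqref{eq:rho} that
\[
N(2m)\le2^m\rho_s(L_m)\le2^ms^{m/2}e^{-mE_s(m)} .
\]
Since $\alpha(m)=2\alpha(z\#)$, we have $F_s(m)\to e^{-\gamma}$ as $z\to\infty$. Lemma \ref{lem:plus} now gives
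\[
2\log\lambda\le\log2+\tfrac12\log s-e^{-\gamma}+\frac{0.912}s<0.694+0.756-0.561+0.202=1.091 .
\]
As $2\log1.73>1.096$, we obtain $\lambda<1.73$.

By Lemma \ref{lem:mono}, no complex number is the sum of more than $N(n)$ subsets of $\mu_n$. So there are at least $(2/1.73)^n>1.15^n$ distinct subset sums. Unions of cosets of $\mu_{p(n)}$ show that $N(n)\ge2^{n/p(n)}$. Lastly, apply \eqref{eq:local} to the product of the primes dividing $n$, with $z=p(n)-\frac12$. Then $d_z=1$, and since $h(1)=\log2$,
\[
\frac1n\log N(n)=h(1)-h(n)\le\frac C{\sqrt{p(n)}}.\qedhere
\]
\end{proof}

\end{document}
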